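# Effective Sample Size Controls Generalization on Gaussian Sequences, up to a Sharp Logarithm of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The autocorrelation-based effective sample size describes the variance of a single average. Gahtan and Bronstein use it to compare temporal networks across dependence strengths, but their guarantees involve a different quantity, a count of nearly independent anchors. We ask whether the autocorrelation-based quantity itself controls uniform convergence, and we answer the question for Gaussian data.

Let $m$ jointly Gaussian, identically distributed examples in $\mathbb R^k$ have correlation time $\tau$, and put $N_{\rm eff}=\lceil m/\tau\rceil$. For every loss class, the expected generalization gap is at most
$$C\min\{\log(2k),\sqrt{N_{\rm eff}}\}$$
times the distribution-free Rademacher complexity at sample size $N_{\rm eff}$. The bound concerns the full empirical risk and needs no mixing, smoothness or lower bound on the covariance. A stationary construction shows that the factor is optimal. For classes of complexity $\kappa/\sqrt n$, the effective sample size needed for accuracy $\varepsilon$ is therefore $\Theta(\kappa^2\log^2k/\varepsilon^2)$.

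For an AR(1) series with context length $q$, we show that $\tau$ tends to $q+(1+\rho)/(1-\rho)$. This changes which sequence lengths should count as matched.

## 1 Introduction

Temporal Convolutional Networks (TCNs) are usually trained on overlapping windows cut from one long sequence. Gahtan and Bronstein [1] argue that such experiments should be compared at equal effective sample size. For a Gaussian AR(1) series of length $N$, they use the classical value $N(1-\rho)/(1+\rho)$. Their theory instead uses $\Theta(N/\log N)$ anchors obtained from $\beta$-mixing, and they point out that the two quantities differ. This leaves two gaps.

**Gap 1: A variance formula stands in for a uniform guarantee.** The classical effective sample size describes one statistic, fixed in advance. Generalization concerns a supremum over a class, which can search the sample for structure that no fixed statistic detects. Mixing arguments do not bridge this difference, because a Gaussian series with a short correlation time need not be $\beta$-mixing.

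**Gap 2: The examples are vectors.** The classical formula is computed from a scalar series, while the network receives windows, possibly with many channels. The dimension of a window could change the effective sample size, and it could also change what that sample size guarantees.

**Approach: repeated resampling.** We replace the empirical measure by its conditional expectation given a small random subsample. We then draw a new subsample from that conditional expectation and repeat. Each round costs one Rademacher complexity and removes a constant fraction of the variance still explained. After $O(\log k)$ rounds, most of what remains can be coupled exactly to i.i.d. data. A matching construction shows that the costs of these rounds can add up.

The paper has three contributions:

1. **A guarantee at the effective sample size.** Every distribution-free Rademacher bound transfers to dependent Gaussian examples at sample size $N_{\rm eff}$, losing a factor $O(\log 2k)$ (Theorem 4.3).
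2. **The exact price of dimension.** The loss is optimal up to a universal constant, jointly in $k$ and $N_{\rm eff}$, even for stationary sequences with $\tau\le3$ (Theorem 4.4).
3. **Consequences for temporal networks.** We obtain TCN bounds for non-mixing and long-memory series, and a window-corrected rule for matching AR(1) experiments.

Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 states the bounds, Section 5 applies them to fair comparison, and Section 6 concludes. Full proofs are in the appendix.

## 2 Related Work

**Generalization under dependence.** Blocking gives uniform bounds for $\beta$-mixing sequences [2], including Rademacher bounds [3]. It is the method of [1], and it is combined with bracketing in [4]. Countable VC classes converge uniformly under ergodicity alone, with no rate [5].

Dagan et al. [6] study learning under Dobrushin's condition, and Chen, Liang and Wang [7] recently obtained the sharp VC rate under it. That condition fails for every nondegenerate Gaussian law with dependent examples, since the conditional means are unbounded. Lauer [8] states i.i.d.-form bounds with no dependence parameter. These cannot hold in that generality for the risk considered here: if $Z_1=\dots=Z_m$, a single half-space has gap $1/2$.

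**Functions of Gaussian sequences.** The closest results we know that use only covariances are the following.

- Arcones [9] proves variance inequalities and limit theorems, including an empirical central limit theorem under bracketing.
- Chen, Dafnis and Paouris [10] prove $\mathbb E\prod_tf_t(Z_t)\le\prod_t\|f_t(Z_t)\|_{L^\tau}$ for $f_t\ge0$, with the same $\tau$ as ours. This gives Chernoff bounds at sample size $m/\tau$, and hence bounds for finite or bracketed classes.
- Dehling and Taqqu [11] treat distribution functions under long memory.
- Milesis and Zheng [12] bound the maximum over time of the partial sums of one function.

None of these bounds an arbitrary class by its Rademacher complexity. The inequality of [10] is dimension-free, and Theorem 4.4 shows that it has no dimension-free Rademacher counterpart.

**Effective sample size in evaluation.** The variance-based notion is classical [13]. Zaytsev et al. [14] use it for pointwise risk estimates and return to blocking for uniform ones. Shi et al. [15] measure how window overlap reduces variance-equivalent information.

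**Norm-based bounds.** Our TCN estimate uses the peeling method of Golowich et al. [16], in the form that Galanti et al. [17] developed for sparse and convolutional networks. We claim no novelty for that ingredient.

**Techniques.** Approximation by a random subsample is Maurey's method [18]. Conditioning on random coordinates is familiar from correlation rounding [19], and our chain of subsamples resembles Bayesian iterated learning [20]. Anchors are selected by the barrier method [21, 22]. The lower bound borrows pairwise masks from cryptography [23] and uses an entropy theorem of Rudelson and Vershynin [24].

## 3 Preliminaries

Throughout, $C$ and $c$ denote positive universal constants, and $[m]=\{1,\dots,m\}$.

**Assumption 3.1 (Gaussian examples).** The vectors $Z_1,\dots,Z_m\in\mathbb R^k$ are jointly Gaussian and have a common law $P$. Their covariance may be singular.

**Learning from windows.** If $(z_t)_{t\le N}$ is a stationary Gaussian series, its $m=N-q$ windows $(z_{t-q+1},\dots,z_{t+1})$ satisfy Assumption 3.1. Here $k$ is $q+1$ times the number of channels. The observed data may be any fixed measurable function of the $Z_t$, because that function can be absorbed into the loss.

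**Loss classes and complexity.** A loss class $\mathcal G$ is a countable family of measurable functions $\mathbb R^k\to[0,1]$. The results extend to pointwise limits of sequences from such a family. With $Pg=\int g\,dP$ and independent uniform signs $\sigma_i$, define
$$
\operatorname{Gap}(\mathcal G)=\sup_{g\in\mathcal G}\Big|\frac1m\sum_{t=1}^mg(Z_t)-Pg\Big|,
\qquad
\mathfrak R_n(\mathcal G)=\sup_{y_1,\dots,y_n}\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\sigma_ig(y_i)\Big|.
$$
This distribution-free complexity is the one that VC and norm-based analyses control.

**Definition 3.2 (Effective sample size).** The *correlation time* $\tau$ is the least number $\tau\ge1$ such that
$$
\operatorname{Var}\Big(\sum_t\langle a_t,Z_t\rangle\Big)\le\tau\sum_t\operatorname{Var}\langle a_t,Z_t\rangle
\qquad\text{for all }a_1,\dots,a_m\in\mathbb R^k.
$$
The *effective sample size* is $N_{\rm eff}=\lceil m/\tau\rceil$.

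Equivalently, $\tau$ is the largest eigenvalue of the joint covariance after each example has been whitened. Always $\tau\le m$. For a scalar stationary sequence with nonnegative autocorrelations $\rho(h)$, it increases with $m$ to the integrated autocorrelation time $\tau_{\rm int}=1+2\sum_{h\ge1}\rho(h)$. Definition 3.2 thus extends the calibration used in [1].

## 4 Generalization at the Effective Sample Size

### 4.1 Resampling and conditioning

After whitening, we may write $Z_t=A_t\omega$, where $\omega$ is a standard Gaussian vector and
$$
A_tA_t^\top=I_k,\qquad \sum_tA_t^\top A_t\preceq\tau I. \tag{1}
$$
For $T\subseteq[m]$, put $\nu_T=\sum_{t\in T}(\delta_{Z_t}-P)$. For a random signed measure $\nu$, put $\|\nu\|=\mathbb E\sup_g|\nu g|$. Our goal is to bound $\|\nu_{[m]}\|$.

A matrix $0\preceq M\preceq I$ describes partial knowledge of the sequence. Write $\omega=\xi+\xi_0$ with independent $\xi\sim\mathcal N(0,M)$ and $\xi_0\sim\mathcal N(0,I-M)$, and define
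$$
\Psi_T(M)=\big\|\mathbb E[\nu_T\mid\xi]\big\|,
\qquad
v_T(M)=\frac1{|T|}\sum_{t\in T}\operatorname{tr}(A_tMA_t^\top).
$$
The number $v_T(M)$ is the variance per example that $\xi$ explains. Full knowledge gives $\Psi_T(I)=\|\nu_T\|$ and $v_T(I)=k$.

**Lemma 4.1 (One round of resampling).** Let $|T|\ge64\tau$ and $n=\lfloor|T|/(64\tau)\rfloor$. For every $0\preceq M\preceq I$ there is $0\preceq M'\preceq I$ with
$$
v_T(M')\le\tfrac1{16}v_T(M),\qquad \Psi_T(M)\le\Psi_T(M')+12|T|\,\mathfrak R_n(\mathcal G).
$$

**Proof sketch (full proof in Appendix A.2).** Given $\xi$, draw $n$ independent points from the conditional mean of the empirical measure. They estimate that mean to Rademacher accuracy, so we may condition on them in place of $\xi$. They explain total variance $O(nv_T(M))$. By (1), this amounts to $O(\tau nv_T(M)/|T|)$ per example.

### 4.2 From smoothed anchors to an i.i.d. sample

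**Lemma 4.2 (Exact coupling of anchors).** Let $T$ and $n$ be as in Lemma 4.1. If $v_T(M)\le1/64$, there is $T'\subseteq T$ with $|T'|<|T|/4$ and
$$
\Psi_T(M)\le2|T|\,\mathfrak R_n(\mathcal G)+\|\nu_{T'}\|.
$$

**Proof sketch (full proof in Appendix A.3).** Split most of $T$ into anchor sets of size $n$, on each of which the vectors $A_t\xi$ have joint covariance at most $I$. On such a set, adding suitably correlated noise produces an i.i.d. sample. Each of its points has the same conditional law given $\xi$ as the corresponding $Z_t$.

### 4.3 Main bound

Put
$$\Lambda=\min\{\log(2k),\sqrt{N_{\rm eff}}\}.$$

**Theorem 4.3 (Upper bound).** Under Assumption 3.1, every loss class satisfies
$$
\mathbb E\operatorname{Gap}(\mathcal G)\le C\Lambda\,\mathfrak R_{N_{\rm eff}}(\mathcal G).
$$
Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\operatorname{Gap}(\mathcal G)\le C\Lambda\left(\mathfrak R_{N_{\rm eff}}(\mathcal G)+\sqrt{\frac{\log(2/\delta)}{N_{\rm eff}}}\right).
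$$

**Proof sketch (full proof in Appendix A.4).** Apply Lemma 4.1 $O(\log2k)$ times, then Lemma 4.2, and start again on $T'$. The costs of the successive index sets form a geometric series, so no logarithm of $m$ appears.

### 4.4 The logarithm is necessary

**Theorem 4.4 (Lower bound).** For every $k\ge64$ and $m\ge1$, there are a stationary Gaussian sequence in $\mathbb R^k$, whose first $m$ terms have $\tau\le3$, and a loss class $\mathcal G$ such that
$$
\mathbb E\operatorname{Gap}(\mathcal G)\ge\frac12,
\qquad
\mathfrak R_n(\mathcal G)\le\frac C{\sqrt n}\Big(1+\frac{\sqrt m}{\log k}\Big)\quad\text{for all }n\ge1.
$$
In particular, $\mathbb E\operatorname{Gap}(\mathcal G)\ge c\Lambda\,\mathfrak R_{N_{\rm eff}}(\mathcal G)$.

**Proof sketch (full proof in Appendix A.5).** Each example has $L\asymp\log k$ levels. Two examples less than $2^j$ steps apart share a random mask at level $\ell$. Removing the mask reveals the first $\ell-j$ levels of all their neighbors. Each mask occurs only twice, which keeps $\tau$ bounded.

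The class has one function for each possible trajectory. It returns the fraction of levels on which its input matches some point of that trajectory. The function of the realized trajectory has a constant gap. The decoding property, however, prevents the class from shattering more than about $m/2^j$ points at scale $j/L$.

Repeating each example $a$ times multiplies $m$ and $\tau$ by $a$ and leaves the gap unchanged. The factor $\Lambda$ is therefore also optimal for large $\tau$.

**Corollary 4.5 (Effective sample complexity).** Let $k\ge64$, $\kappa>0$ and $0<\varepsilon\le c\min\{1,\kappa\}$. Consider all examples satisfying Assumption 3.1 and all loss classes with $\mathfrak R_n\le\kappa/\sqrt n$ for every $n$. The least threshold on $N_{\rm eff}$ that guarantees $\mathbb E\operatorname{Gap}\le\varepsilon$ is
$$\Theta\big(\kappa^2\log^2k/\varepsilon^2\big).$$

*Proof.* Sufficiency follows from Theorem 4.3. For necessity, multiply the class of Theorem 4.4 by $4\varepsilon$ and take $m=\lfloor(\kappa\log k/(8C\varepsilon))^2\rfloor$, with $C$ from that theorem. ∎

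### 4.5 Instantiating with causal TCNs

Let $(z_t)$ be a scalar stationary Gaussian series, and suppose we observe $\phi(z_t)$ with $|\phi|\le b$. Consider bias-free causal ReLU TCNs of depth $D$ and kernel size $p$, with zero padding, fixed dilations and arbitrary widths. The last layer is linear, has one channel, and is read at the last position.

As in [1], we require $\prod_\ell\|W^{(\ell)}\|_{2,1}\le R$, where $\|\cdot\|_{2,1}$ sums the Euclidean norms of the output filters. Predictions are clipped to $[-b,b]$, and the loss is $(\hat y-y)^2/(4b^2)$.

**Corollary 4.6 (TCNs without mixing).** With probability at least $1-\delta$,
$$
\operatorname{Gap}\le C\log(2q+2)\,\frac{Rp^{D/2}\sqrt{D\log(2p)}+\sqrt{\log(2/\delta)}}{\sqrt{N_{\rm eff}}}.
$$

The proof is in Appendix A.6.

**Remark 4.7 (The factor $p^{D/2}$).** Lemma 4.3 of [1] states a complexity bound without this factor, and we do not use it. To see why the factor is needed, take one channel, no dilation, all filters equal to $p^{-1/2}(1,\dots,1)$, and $q=D(p-1)+1$. Then $R=1$. The constant input $b$ has norm $b\sqrt q$ and gives the unclipped output $bp^{D/2}$. The Rademacher complexity of the networks is thus at least $bp^{D/2}/\sqrt{2n}$.

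## 5 Fair Comparison for Windowed Data

This section contains calculations only; we ran no experiments. For a scalar stationary Gaussian series, let $\Gamma_j$ be the covariance matrix of $j$ consecutive values.

**Lemma 5.1 (Correlation time of windows).**

1. If $\Gamma_{q+1}$ is invertible, then $\tau\le(q+1)\lambda_{\max}(\Gamma_N)/\lambda_{\min}(\Gamma_{q+1})$.
2. For AR(1) with $0\le\rho<1$, let $\tau_{\rm int}=(1+\rho)/(1-\rho)$. Then $\tau\le q+\tau_{\rm int}$, and $\tau\to q+\tau_{\rm int}$ as $m\to\infty$. Moreover, there is a half-space indicator $g$ with
$$\liminf_{m\to\infty}\,m\,\mathbb E\big[\operatorname{Gap}(\{g\})^2\big]\ge\frac{q+\tau_{\rm int}}{2\pi}.$$

The proof is in Appendix A.7.

**Rates beyond mixing.** Fix $q$ and a series with a spectral density, so that $\Gamma_{q+1}$ is invertible. If the density is bounded, Corollary 4.6 gives the rate $N^{-1/2}$. This covers band-limited series, which are determined by their remote past and have every $\beta$-mixing coefficient equal to one. If instead $|\rho(h)|=O(h^{-\alpha})$ with $0<\alpha<1$, the rate is $N^{-\alpha/2}$.

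**Matching the series does not match the windows.** The main comparison in [1] fixes $N/\tau_{\rm int}=2000$ with $q=32$. Lemma 5.1 gives the following window-level budgets.

| $\rho$ | $N$ | $q+\tau_{\rm int}$ | $m/(q+\tau_{\rm int})$ |
|---|---|---|---|
| 0.2 | 3,000 | 33.5 | 89 |
| 0.4 | 4,666 | 34.3 | 135 |
| 0.6 | 8,000 | 36.0 | 221 |
| 0.8 | 18,000 | 41.0 | 438 |

By this measure, the most dependent condition has about five times the budget of the least dependent one. That agrees in direction with the smaller gaps reported in [1] for larger $\rho$, although a worst-case bound cannot establish their cause. To equalize worst-case guarantees, $N-q$ should be proportional to $q+\tau_{\rm int}$.

## 6 Conclusion

For Gaussian examples of fixed dimension, an effective sample size computed from covariances alone can be inserted into any distribution-free Rademacher bound. In dimension $k$ the substitution costs a factor of order $\min\{\log2k,\sqrt{N_{\rm eff}}\}$, and this cost cannot be reduced. For sliding windows, the effective sample size should be computed from the windows themselves.

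**Limitations.** The constants are large, and blocking may give smaller numerical bounds on rapidly mixing data. The theorem uses worst-case rather than distribution-dependent complexity. The lower bound uses a specially built real-valued class on a multichannel series, so the optimal factor may be smaller for VC classes, for TCNs, or for windows of a scalar series. Gaussianity cannot simply be dropped: white noise multiplied by one shared random scale is uncorrelated, yet its empirical measure does not converge to its marginal law.

## References

[1] B. Gahtan and A. M. Bronstein. Effective sample size and generalization bounds for temporal networks. arXiv:2508.06066.

[2] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 1994.

[3] M. Mohri and A. Rostamizadeh. Rademacher complexity bounds for non-i.i.d. processes. *NeurIPS*, 2008.

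[4] N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

[5] T. M. Adams and A. B. Nobel. Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* 38, 2010.

[6] Y. Dagan, C. Daskalakis, N. Dikkala and S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. *COLT*, 2019.

[7] Z. Chen, Y. Liang and X. Wang. Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970.

[8] F. Lauer. Uniform risk bounds for learning with dependent data sequences. arXiv:2303.11650.

[9] M. A. Arcones. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* 22, 1994.

[10] W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280, 2015.

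[11] H. Dehling and M. S. Taqqu. The empirical process of some long-range dependent sequences with an application to U-statistics. *Ann. Statist.* 17, 1989.

[12] D. Milesis and G. Zheng. $L^p$ maximal inequalities for Gaussian subordination with applications to Breuer–Major–Donsker principles. arXiv:2610.09404.

[13] C. J. Geyer. Practical Markov chain Monte Carlo. *Statist. Sci.* 7, 1992.

[14] A. Zaytsev, D. Koldasbayeva and E. Serov. Reliable risk estimation with kernel mean matching under dependent sampling. arXiv:2610.18292.

[15] X. Shi, L. Zhang and B. Shi. When 10,000 windows are not 10,000 tests. arXiv:2609.30721.

[16] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[17] T. Galanti, M. Xu, L. Galanti and T. Poggio. Norm-based generalization bounds for sparse neural networks. *NeurIPS*, 2023.

[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1980–81.

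[19] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[20] T. L. Griffiths and M. L. Kalish. Language evolution by iterated learning with Bayesian agents. *Cognitive Science* 31, 2007.

[21] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[22] M. K. de Carli Silva, N. J. A. Harvey and C. M. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms* 12, 2016.

[23] D. Chaum. The dining cryptographers problem. *J. Cryptology* 1, 1988.

[24] M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* 164, 2006.

[25] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## Appendix A: Omitted Proofs

### A.1 Setup and notation

The upper bound is trivial if $P$ is a point mass. Otherwise an affine bijection maps the support of $P$ onto some $\mathbb R^{k'}$, $k'\le k$, and maps $P$ to the standard Gaussian law. This preserves $\tau$ and the gap and does not increase $\mathfrak R_n$, so we assume $P=\mathcal N(0,I_k)$. Then (1) holds, because $\sum_tA_t^\top A_t$ has the same nonzero eigenvalues as the joint covariance.

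To obtain tail bounds, fix $r\ge1$. In A.1–A.4, let
$$
\|\nu\|=\Big(\mathbb E\sup_g|\nu g|^r\Big)^{1/r},
\qquad
S(n)=\sup_{y_1,\dots,y_n}\Big\|\sum_{i=1}^n\sigma_i\delta_{y_i}\Big\|.
$$
We prove Lemmas 4.1 and 4.2 for this seminorm, with $S(n)/n$ in place of $\mathfrak R_n$. The main text is the case $r=1$. Conditional expectation does not increase $\|\cdot\|$. We also use three standard facts.

First, suppose $Y_1,\dots,Y_n$ are conditionally i.i.d. with a possibly random law $\mu$. Conditional symmetrization gives
$$
\Big\|\sum_{i=1}^n(\delta_{Y_i}-\mu)\Big\|\le2S(n). \tag{2}
$$

Second,
$$
S(n)\le2\sqrt{n/B}\;S(B)\qquad(1\le n\le B). \tag{3}
$$
Indeed, $S$ is nondecreasing by Jensen's inequality. Repeat each of $n$ points $a=\lfloor B/n\rfloor\ge B/(2n)$ times. A sum of $a$ signs is symmetric and, by Khintchine's inequality, has mean absolute value at least $\sqrt{a/2}$. Averaging over these absolute values gives $S(an)\ge\sqrt{a/2}\,S(n)$, which implies (3).

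Third, the bounded-differences inequality for the signs gives
$$
S(B)\le B\,\mathfrak R_B(\mathcal G)+C\sqrt{rB}. \tag{4}
$$

### A.2 Proof of Lemma 4.1

**Lemma A.1 (Explained variance is subadditive).** Let $V$ be obtained by stacking matrices $V_1,\dots,V_n$, each with $k$ rows and $V_iV_i^\top\preceq I_k$. Let $\Delta$ be block diagonal with blocks $I_k-V_iV_i^\top$, and put $K=VV^\top+\Delta$. Then, with $K^+$ the pseudoinverse,
$$\operatorname{tr}(V^\top K^+V)\le\|V\|_F^2.$$

*Proof.* For $\epsilon>0$, the diagonal blocks of $K_\epsilon=K+\epsilon I$ equal $(1+\epsilon)I_k$. By the Schur complement formula, the diagonal blocks of $K_\epsilon^{-1}$ dominate $(1+\epsilon)^{-1}I_k$. Since $\Delta+\epsilon I$ is block diagonal and positive definite,
$$
\operatorname{tr}(V^\top K_\epsilon^{-1}V)
=nk-\operatorname{tr}\big(K_\epsilon^{-1}(\Delta+\epsilon I)\big)
\le nk-\frac{\operatorname{tr}(\Delta+\epsilon I)}{1+\epsilon}
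=\frac{\|V\|_F^2}{1+\epsilon}.
$$
The range of $V$ lies in that of $K$, so we may let $\epsilon\downarrow0$. ∎

**Step 1: Draw the subsample.** Let $t_1,\dots,t_n$ be uniform on $T$, and let $\xi_1,\dots,\xi_n$ have law $\mathcal N(0,I-M)$. Take all these variables independent of one another and of $(\xi,\xi_0)$. Put
$$Y_i=A_{t_i}(\xi+\xi_i).$$
Given $\xi$, the $Y_i$ are i.i.d. with law $\mu=|T|^{-1}\sum_{t\in T}\operatorname{Law}(Z_t\mid\xi)$. Define
$$
F=\mathbb E[\nu_T\mid\xi]=|T|(\mu-P),
\qquad
\widehat F=|T|\Big(\frac1n\sum_i\delta_{Y_i}-P\Big).
$$
By (2), $\|F-\widehat F\|\le2|T|S(n)/n$. Also, $\sum_i\operatorname{tr}(A_{t_i}MA_{t_i}^\top)$ has mean $nv_T(M)$.

Condition on the indices. By Markov's inequality, each of the following bounds fails with probability at most $1/3$:
$$
\|F-\widehat F\|\le6|T|\frac{S(n)}n,
\qquad
\sum_i\operatorname{tr}(A_{t_i}MA_{t_i}^\top)\le3nv_T(M). \tag{5}
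$$
Fix indices satisfying both. From now on, $\omega$ and $Y=(Y_1,\dots,Y_n)$ are jointly Gaussian.

**Step 2: Condition on the subsample.** Let $\xi'=\mathbb E[\omega\mid Y]$ and $M'=\operatorname{Cov}(\xi')$. The residual $\omega-\xi'$ is independent of $Y$ and has covariance $I-M'$. Hence $\|\mathbb E[\nu_T\mid Y]\|=\Psi_T(M')$.

Since $\xi_0$ is independent of $(\xi,Y)$, we have $F=\mathbb E[\nu_T\mid\xi,Y]$. Therefore $\mathbb E[F\mid Y]=\mathbb E[\nu_T\mid Y]$. Because $\widehat F$ is a function of $Y$,
$$
F=\mathbb E[F\mid Y]+(F-\widehat F)-\mathbb E[F-\widehat F\mid Y].
$$
Together with (5), this gives $\Psi_T(M)\le\Psi_T(M')+12|T|S(n)/n$.

**Step 3: Bound the explained variance.** Put $V_i=A_{t_i}M^{1/2}$. In the notation of Lemma A.1, $\operatorname{Cov}(Y)=K$ and $\operatorname{Cov}(\omega,Y)=M^{1/2}V^\top$. Thus
$$M'=M^{1/2}V^\top K^+VM^{1/2}.$$
Using $M\preceq I$, Lemma A.1 and (5), we obtain $\operatorname{tr}M'\le\|V\|_F^2\le3nv_T(M)$. Finally, (1) gives
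$$
v_T(M')\le\frac\tau{|T|}\operatorname{tr}M'\le\frac3{64}v_T(M)\le\frac1{16}v_T(M).\qquad∎
$$

### A.3 Proof of Lemma 4.2

**Lemma A.2 (Selecting anchors).** Let $(G_t)_{t\in T}$ be positive semidefinite matrices with $\sum_tG_t\preceq\tau I$ and $\sum_t\operatorname{tr}G_t\le|T|/64$. Let $\tau\ge1$ and $1\le n\le|T|/(64\tau)$. Every $J\subseteq T$ with $|J|\ge|T|/4$ contains an $n$-element set $\mathcal A$ with $\sum_{t\in\mathcal A}G_t\preceq I$.

*Proof.* For $0\preceq H\prec uI$, put $\Phi_u(H)=\operatorname{tr}\big(H(uI-H)^{-1}\big)$. Let $u_i=\frac12+\frac i{2n}$. We choose distinct indices one at a time, so that the sum $H$ of the first $i$ chosen matrices satisfies
$$
H\prec u_iI,\qquad\Phi_{u_i}(H)\le i. \tag{6}
$$
This holds for $i=0$, and the case $i=n$ proves the lemma.

Suppose (6) holds for some $i<n$. Put
$$u=u_{i+1},\qquad U=(uI-H)^{-1},\qquad \chi=1+\frac{\operatorname{tr}(HU^2)}{2n}.$$
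Comparing the two potentials eigenvalue by eigenvalue gives
$$
\Phi_u(H)+\chi\le\Phi_{u_i}(H)+1\le i+1. \tag{7}
$$
In particular, $\operatorname{tr}(HU)\le n$. The identity $uU=I+HU$ gives $U\preceq2(I+HU)$ and $uU^2=U+HU^2$.

At least $|T|/4-n\ge|T|/5$ indices of $J$ are unused. Over these indices, $\operatorname{tr}G_t$ has average at most $5/64$. For any $X\succeq0$, the average of $\operatorname{tr}(XG_t)$ is at most $5\operatorname{tr}X/(64n)$. It follows that
$$
\operatorname{tr}(UG_t)+\frac{u\operatorname{tr}(U^2G_t)}\chi
\le4\operatorname{tr}G_t+4\operatorname{tr}(HUG_t)+\frac{\operatorname{tr}(HU^2G_t)}\chi
$$
has average at most $(20+20+10)/64<1$. Choose an unused index for which the left side is less than one, and call its matrix $G$. With $\alpha=\operatorname{tr}(UG)$, we have $\alpha<1$ and $u\operatorname{tr}(U^2G)/(1-\alpha)<\chi$.

The matrix $X=U^{1/2}GU^{1/2}$ satisfies $0\preceq X\preceq\alpha I$. Hence $H+G\prec uI$, and $(I-X)^{-1}\preceq I+X/(1-\alpha)$. Equivalently,
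$$(uI-H-G)^{-1}\preceq U+\frac{UGU}{1-\alpha}.$$
Since $\Phi_u(H)=\operatorname{tr}\big(u(uI-H)^{-1}-I\big)$, we get $\Phi_u(H+G)\le\Phi_u(H)+\chi$. By (7), this proves (6) for $i+1$. ∎

Apply Lemma A.2 to $G_t=M^{1/2}A_t^\top A_tM^{1/2}$. Its hypotheses follow from (1) and $v_T(M)\le1/64$. Remove anchor sets from $T$ until the remaining set $T'$ has fewer than $|T|/4$ elements. At most $|T|/n$ sets are removed.

Fix one such set $\mathcal A$, and let $V$ stack the matrices $A_tM^{1/2}$ for $t\in\mathcal A$. Then $V^\top V\preceq I$, so the covariance $VV^\top$ of $(A_t\xi)_{t\in\mathcal A}$ is at most $I$. Independently of $\xi$, take $(W_t)_{t\in\mathcal A}\sim\mathcal N(0,I-VV^\top)$ and put
$$\widetilde Z_t=A_t\xi+W_t.$$
The $\widetilde Z_t$ are i.i.d. with law $P$. Given $\xi$, both $\widetilde Z_t$ and $Z_t$ have law $\mathcal N(A_t\xi,I-A_tMA_t^\top)$. By (2),
$$
\big\|\mathbb E[\nu_{\mathcal A}\mid\xi]\big\|
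=\Big\|\mathbb E\Big[\sum_{t\in\mathcal A}(\delta_{\widetilde Z_t}-P)\,\Big|\,\xi\Big]\Big\|\le2S(n).
$$
Sum over the anchor sets and use $\|\mathbb E[\nu_{T'}\mid\xi]\|\le\|\nu_{T'}\|$. ∎

### A.4 Proof of Theorem 4.3

Put $B=N_{\rm eff}$ and $j_0=\lceil\log_{16}(64k)\rceil$. Let $|T|\ge64\tau$ and $n=\lfloor|T|/(64\tau)\rfloor$, so that $|T|/n\le128\tau$. Starting from $M=I$, apply Lemma 4.1 $j_0$ times and then apply Lemma 4.2. This gives
$$
\|\nu_T\|\le128(12j_0+2)\,\tau S(n)+\|\nu_{T'}\|,\qquad|T'|<|T|/4.
$$

Iterate from $T_0=[m]$, stopping at the first set $T_*$ with $|T_*|<64\tau$. At stage $j$ we have $n\le4^{-j}B/64$, so (3) gives $S(n)\le2^{-j}S(B)/4$. For the last set, $|T_*|\le\min\{m,64\tau\}\le8\sqrt{m\tau}$. By (2) and (3),
$$
\|\nu_{T_*}\|\le2|T_*|S(1)\le32\sqrt{m\tau/B}\;S(B)\le32\tau S(B).
$$
Summing, and using $\tau B\le2m$, we obtain
$$
\frac{\|\nu_{[m]}\|}m\le(1536j_0+320)\frac{S(B)}B.
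$$
Separately, (2) and (3) give $\|\nu_{[m]}\|/m\le2S(1)\le4\sqrt B\,S(B)/B$. Hence
$$
\big(\mathbb E\operatorname{Gap}(\mathcal G)^r\big)^{1/r}\le C\Lambda\,S(B)/B.
$$

The case $r=1$ is the bound in expectation. For the tail bound, take $r=\max\{1,\log(1/\delta)\}$ and use (4). By Markov's inequality, the gap exceeds $e$ times its $L^r$ norm with probability at most $e^{-r}\le\delta$. ∎

### A.5 Proof of Theorem 4.4

A class *$\gamma$-shatters* points $y_1,\dots,y_v$ if there are numbers $a_1,\dots,a_v$ with the following property. For every $E\subseteq[v]$, some function in the class is at least $a_i+\gamma$ at $y_i$ for $i\in E$, and at most $a_i$ at $y_i$ for $i\notin E$. Let $\operatorname{fat}_\gamma$ be the largest such $v$.

Rudelson and Vershynin [24, Theorem 1.2] prove that the integral over $\gamma>0$ of the square root of the uniform $L^2$ entropy is equivalent, up to universal constants, to $\int_0^\infty\sqrt{\operatorname{fat}_\gamma}\,d\gamma$. Combined with Dudley's inequality, this gives, for every loss class,
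$$
\mathfrak R_n(\mathcal G)\le\frac C{\sqrt n}\Big(1+\int_0^1\sqrt{\operatorname{fat}_\gamma(\mathcal G)}\,d\gamma\Big). \tag{8}
$$

Put $L=\lfloor\log_{64}k\rfloor\ge1$.

**Step 1: The process.** We define $Z_t=(Z_t^1,\dots,Z_t^L)$ for $t\in\mathbb Z$, and write $Z_t^{\le\ell}$ for its first $\ell$ levels. All variables $\zeta$ below are independent standard Gaussian vectors. The first level consists of pairs of scalars:
$$
Z_t^1=\big(\zeta_t^h,\ \zeta_{t-h}^h\big)_{1\le h<2^L}.
$$
For $2\le\ell\le L$ and $1\le j<\ell$, let $W_t^{\ell,j}=(Z_u^{\le\ell-j})_{|u-t|<2^j}$. With a parameter $\theta>0$, define
$$
Z_t^\ell=\big(\zeta_t^{\ell,j,h},\ \zeta_{t-h}^{\ell,j,h}+\theta W_t^{\ell,j}\big)_{1\le j<\ell,\ 1\le h<2^j},
$$
where $\zeta_t^{\ell,j,h}$ has the dimension of $W_t^{\ell,j}$. This process is stationary and Gaussian.

It has the following decoding rule. Take the second entry of pair $(j,h)$ in $Z_t^\ell$, subtract the first entry of pair $(j,h)$ in $Z_{t-h}^\ell$, and divide by $\theta$. The result is $W_t^{\ell,j}$.

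Let $k_\ell$ be the dimension of $Z_t^{\le\ell}$. Then $k_1\le2^{L+1}$ and
$$k_\ell\le k_{\ell-1}+4\sum_{j=1}^{\ell-1}4^jk_{\ell-j}.$$
Since $\frac1{32}+4\sum_{j\ge1}8^{-j}<1$, induction gives $k_\ell\le32^{\ell-1}k_1$. Thus $k_L\le64^L\le k$.

At $\theta=0$, each $Z_t$ has identity covariance, and each underlying scalar Gaussian occurs in two examples. So $\tau\le2$ at $\theta=0$. The whitened covariance of $(Z_1,\dots,Z_m)$ is continuous in $\theta$ near zero, and we fix $\theta>0$ with $\tau\le3$. Padding with zero coordinates, which the class will ignore, brings the dimension to $k$.

**Step 2: Discretization.** Let $Q_\ell$ round each level-$\ell$ coordinate down to a grid $\eta_\ell\mathbb Z$. A point $y$ then defines a word $Q(y)=(Q_1y^1,\dots,Q_Ly^L)$ with $L$ letters.

For $1\le h<2^L$, say that a first letter $x$ is *$h$-linked* to a first letter $x'$ if the first entry of pair $h$ in $x$ equals the second entry of pair $h$ in $x'$.

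Let $\operatorname{dec}_{\ell,j,h,i}$ be the following map on two level-$\ell$ letters. It applies the decoding rule for pair $(j,h)$, extracts the block with offset $u-t=i$, and rounds that block using $Q_1,\dots,Q_{\ell-j}$.

Call a sequence of words $w=(w_1,\dots,w_m)$ *admissible* if it has two properties.

- **(A1)** For all $s,t\in[m]$ and $1\le h<2^L$, the letter $w_s^1$ is $h$-linked to $w_t^1$ if and only if $t=s+h$.
- **(A2)** For all $1\le j<\ell\le L$ and $s,t,u\in[m]$ with $0<t-s<2^j$ and $|u-t|<2^j$,
$$w_u^{\le\ell-j}=\operatorname{dec}_{\ell,j,t-s,u-t}(w_s^\ell,w_t^\ell).$$

We choose the grids so that $(Q(Z_t))_{t\le m}$ is admissible with probability at least $3/4$. Equal coordinates have equal roundings, while independent ones have different roundings with probability tending to one as $\eta_1\to0$. So we can choose $\eta_1\le1/(4m)$ such that (A1) fails with probability at most $1/(4L)$.

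Suppose $\eta_1,\dots,\eta_{\ell-1}$ are fixed. Decoding from rounded level-$\ell$ letters makes an error of at most $\eta_\ell/\theta$ in each coordinate. Almost surely, no lower-level coordinate lies on its grid. For small enough $\eta_\ell$, (A2) therefore fails at level $\ell$ with probability at most $1/(4L)$. A union bound over the levels proves the claim.

**Step 3: The class and its gap.** For admissible $w$, let $d_w(y)\in\{0,\dots,L\}$ be the length of the longest prefix that $Q(y)$ shares with some $w_t$. Define the countable class
$$\mathcal G=\{d_w/L:\ w\text{ admissible}\}.$$
Each first letter has probability at most $\eta_1$, so $Pg\le m\eta_1\le1/4$ for every $g\in\mathcal G$. When the realized sequence of words is admissible, its function equals one at every example. Hence
$$\mathbb E\operatorname{Gap}(\mathcal G)\ge\tfrac34\cdot\tfrac34>\tfrac12.$$

**Step 4: Shattering.** We claim that the unscaled class $\{d_w\}$ satisfies
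$$
\operatorname{fat}_\gamma\le m\quad(\gamma>0),
\qquad
\operatorname{fat}_\gamma\le4\lceil m/2^j\rceil\quad(\gamma>j,\ 1\le j<L). \tag{9}
$$

Suppose $y_1,\dots,y_v$ are $\gamma$-shattered with levels $a_i$. Then $a_i\ge0$ and $e_i:=\lceil a_i+\gamma\rceil\in[L]$. Let $\pi_i$ be the prefix of $Q(y_i)$ of length $e_i$. Say that $w$ is *high at $i$* if $d_w(y_i)\ge a_i+\gamma$, which means that some word of $w$ begins with $\pi_i$. Say that $w$ is *low at $i$* if $d_w(y_i)\le a_i$.

Take $w$ high at every index, and choose $t_i$ so that $w_{t_i}$ begins with $\pi_i$. Suppose $t_i=t_{i'}$ for distinct indices with $e_i\le e_{i'}$. Then $\pi_i$ is a prefix of $\pi_{i'}$, so being high at $i'$ forces being high at $i$. This contradicts shattering. The $t_i$ are therefore distinct, and $v\le m$.

Now let $\gamma>j$, and suppose five of the $t_i$ lie among $2^j$ consecutive integers. Relabel them so that $t_1<\dots<t_5$. Let $*\in\{2,3,4\}$ minimize $e_i$ over these three indices, and put $\ell=e_*>j$. By shattering, there is an admissible $w'$ that is low at $*$ and high at the other four indices.

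For each of those four indices, choose $t_i'$ so that $w'_{t_i'}$ begins with $\pi_i$. Then $w'_{t_i'}$ and $w_{t_i}$ have the same first letter. Applying (A1) to both sequences shows that $t_i'=t_i+d$ for one common shift $d$. Since $t_1<t_*<t_5$, we also have $t_*+d\in[m]$.

The two indices $i\in\{2,3,4\}\setminus\{*\}$ have $e_i\ge\ell$. For both of them, $w'_{t_i+d}$ and $w_{t_i}$ thus have the same $\ell$-th letter. By (A2), the words $w'_{t_*+d}$ and $w_{t_*}$ agree in their first $\ell-j$ letters. Consequently,
$$d_{w'}(y_*)\ge\ell-j\ge a_*+\gamma-j>a_*,$$
although $w'$ is low at $*$. So any $2^j$ consecutive integers contain at most four of the $t_i$, which proves (9).

**Step 5: Complexity.** Rescaling (9) by $L$ gives
$$
\int_0^1\sqrt{\operatorname{fat}_\gamma(\mathcal G)}\,d\gamma
\le\frac1L\Big(\sqrt m+2\sum_{j=1}^{L-1}\sqrt{m2^{-j}+1}\Big)
\le C\Big(\frac{\sqrt m}L+1\Big).
$$
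Now (8) gives the stated bound on $\mathfrak R_n$. Since $m/3\le N_{\rm eff}\le m$, it follows that $\mathfrak R_{N_{\rm eff}}(\mathcal G)\le C/\Lambda$. ∎

### A.6 Proof of Corollary 4.6

We follow [16, 17]. By homogeneity and $\|W\|_F\le\|W\|_{2,1}$, it suffices to treat layers of Frobenius norm at most one and then multiply by $R$.

Fix inputs $x_1,\dots,x_n$. Let $h^\ell_s(x)$ be the vector of channels at layer $\ell$ and position $s$, and define
$$
X_{\ell,s}=\sup_W\Big\|\sum_i\sigma_ih_s^\ell(x_i)\Big\|_2,
\qquad
E_\ell(\lambda)=\max_s\mathbb Ee^{\lambda X_{\ell,s}}\quad(\lambda>0).
$$

For a hidden layer, positive homogeneity bounds $X_{\ell,s}$ by the corresponding supremum over one filter of unit norm. Removing the absolute value costs a factor two in the exponential moment. The contraction inequality [25, (4.20)] then removes the ReLU. By Cauchy–Schwarz, the resulting linear expression is at most $\sqrt p\max_{s'}X_{\ell-1,s'}$, where $s'$ ranges over the $p$ positions read by the filter. Therefore
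$$E_\ell(\lambda)\le2p\,E_{\ell-1}(\sqrt p\,\lambda).$$

The linear last layer needs no factor two, and $E_0(\lambda)\le2e^{\lambda^2nb^2/2}$. Hence $E_D(\lambda)\le(2p)^De^{\lambda^2p^Dnb^2/2}$. Applying Jensen's inequality and optimizing $\lambda$ bounds the complexity of the networks by
$$Rb\,p^{D/2}\sqrt{2D\log(2p)/n}.$$

The clipped loss is $(1/b)$-Lipschitz in the network output. Subtracting the loss of the zero predictor and applying contraction gives
$$
\mathfrak R_n(\mathcal G)\le\frac{1+2Rp^{D/2}\sqrt{2D\log(2p)}}{\sqrt n}.
$$
Apply Theorem 4.3 with $k=q+1$. ∎

### A.7 Proof of Lemma 5.1

**Part 1.** Each $z_s$ occurs in at most $q+1$ windows. The coefficient vector of $\sum_t\langle a_t,Z_t\rangle$ with respect to $(z_1,\dots,z_N)$ therefore has squared norm at most $(q+1)\sum_t\|a_t\|^2$. The variance of the sum is at most $\lambda_{\max}(\Gamma_N)$ times this quantity, while $\operatorname{Var}\langle a_t,Z_t\rangle\ge\lambda_{\min}(\Gamma_{q+1})\|a_t\|^2$.

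**Part 2.** Normalize so that $z_t=\rho z_{t-1}+\sqrt{1-\rho^2}\,\epsilon_t$, with i.i.d. standard Gaussian innovations. A whitened window is
$$\widetilde Z_t=(z_{t-q+1},\epsilon_{t-q+2},\dots,\epsilon_{t+1}).$$
Write $a_t=(a_t',a_t'')\in\mathbb R\times\mathbb R^q$. The covariance of the $z_t$ has norm at most $\tau_{\rm int}$, and each innovation occurs among the last $q$ coordinates of at most $q$ windows. Thus
$$
\Big\|\sum_t\langle a_t,\widetilde Z_t\rangle\Big\|_{L^2}
\le\Big(\tau_{\rm int}\sum_t|a_t'|^2\Big)^{1/2}+\Big(q\sum_t\|a_t''\|^2\Big)^{1/2}
\le\Big((q+\tau_{\rm int})\sum_t\|a_t\|^2\Big)^{1/2}.
$$
This proves $\tau\le q+\tau_{\rm int}$.

For the converse, take the unit vector $a=(\sqrt{\tau_{\rm int}},1,\dots,1)/\sqrt{q+\tau_{\rm int}}$ and put $X_t=\langle a,\widetilde Z_t\rangle$. This is a moving average of the innovations, with nonnegative coefficients summing to $\sqrt{q+\tau_{\rm int}}$. Hence $m^{-1}\operatorname{Var}(\sum_tX_t)\to q+\tau_{\rm int}$, which gives the limit of $\tau$.

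Finally, let $g(Z_t)=\mathbf 1\{X_t>0\}$. Its orthogonal projection onto the closed linear span of the innovations is $X_t/\sqrt{2\pi}$. Therefore $\operatorname{Var}(\sum_tg(Z_t))\ge\operatorname{Var}(\sum_tX_t)/(2\pi)$, which proves the last assertion. ∎
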